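# Convergence rates of a Bayesian estimator with simulated transition density: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a Bayesian estimator for a stationary Markov chain whose transition density is replaced by a kernel estimate built from simulations. The main theorem of Kohatsu-Higa, Vayatis and Yasuda asserts that this estimator, the exact one and the true value are almost surely within $O(N^{-1/2})$ of one another. We show that each of these three assertions is false as stated, and we give a short proof of the corrected theorem. Under the original hypotheses, all three errors are $O(N^{-1/2})$ in probability and $O(\sqrt{\ln N/N})$ almost surely. The latter rate is optimal for the simulated estimator, while the exact estimator obeys a law of the iterated logarithm. One more tuning condition restores the almost sure rate $N^{-1/2}$ for the difference of the two estimators.

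# 1 Introduction

Let $Y_0,\dots,Y_N$ be observations of a stationary Markov chain with transition density $p_\theta$ and invariant density $\mu_\theta$, where the true value of $\theta$ is $\theta_0$. Given a prior density $\pi$, the Bayesian estimator of $f(\theta_0)$ is

$$E_N[f]:=\frac{\int f(\theta)\,\mu_\theta(Y_0)\prod_{i=1}^Np_\theta(Y_{i-1},Y_i)\,\pi(\theta)d\theta}{\int \mu_\theta(Y_0)\prod_{i=1}^Np_\theta(Y_{i-1},Y_i)\,\pi(\theta)d\theta}.\tag{1.1}$$

When $p_\theta$ is unavailable, one can simulate an approximation of the chain and form a kernel estimate $\hat p^N_\theta$. Substituting it for $p_\theta$ in (1.1) gives a second estimator $\hat E_N[f]$. Kohatsu-Higa, Vayatis and Yasuda [5, Theorem 2.5] state that there are finite random variables $\Xi,\Xi',\Xi''$ such that almost surely, for all $N$,

$$|E_N[f]-\hat E_N[f]|\le \Xi/\sqrt N,\tag{1.2}$$

$$|E_N[f]-f(\theta_0)|\le \Xi'/\sqrt N,\tag{1.3}$$

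$$|\hat E_N[f]-f(\theta_0)|\le \Xi''/\sqrt N.\tag{1.4}$$

**This statement is false, so we do not prove it in its literal form.** For independent $\mathcal N(\theta,1)$ data, the posterior mean is asymptotically the sample mean, and (1.3) contradicts the law of the iterated logarithm. We show that (1.3) fails in *every* model satisfying the hypotheses whenever $f'(\theta_0)\ne0$. We also give a model in which (1.2) and (1.4) fail.

With no added hypothesis, we prove (1.2)–(1.4) with numerators that depend on $N$, are bounded in probability, and are almost surely $O(\sqrt{\ln N})$. In particular, both estimators are strongly consistent.

The argument outlined in [5] uses the Laplace method, a central limit theorem in $C(\Theta;\mathbb R^\infty)$, the Garsia–Rodemich–Rumsey lemma and the Skorohod representation. None of these is needed here. An elementary inequality bounds the error linearly by the supremum of the centred score, and the fundamental theorem of calculus bounds that supremum. The rate in probability then follows from a variance bound, and the almost sure rate from one tail bound.

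From [5] we keep the idea of placing the log-likelihood between two parabolas by means of Pinsker's inequality. Estimating posterior integrals on the scale $N^{-1/2}$ is classical; see Ibragimov and Has'minskii [4]. For the comparison of Bayesian and maximum likelihood estimators for Markov chains, an idea used in Section 5, see Borwanker, Kallianpur and Prakasa Rao [1] and Prakasa Rao [7]. Our tail bound is a variant of the Fuk–Nagaev inequality of Rio [8, Theorem 6.2], and we prove it directly. A longer version of [5] appeared as [6], whose text we have not been able to consult. All our comments refer to [5].

Section 2 gives the setting and the results. Section 3 deduces the corrected bounds from Proposition 3.1, which is proved in Section 4. Section 5 treats the tuning condition and shows that the corrections are necessary. The Appendix contains the two bounds for mixing sums.

# 2 Settings and Main Theorem

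## 2.1 Settings

**Definition 2.1** *The mixing coefficient $\alpha_n$ of $(Y_i)_{i\ge0}$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $k\geq0$, $A\in\sigma(Y_i;i\le k)$ and $B\in\sigma(Y_i;i\ge k+n)$.*

Let $\Theta$ be a compact interval with $\theta_0$ in its interior, and let $f\in C^1(\Theta)$. The approximation index $m$, the number of simulations $n$ and the bandwidth $h$ are functions of $N$.

**(i). (Observation process)** $(Y_i)_{i\ge0}$ is a real stationary Markov chain, and $(Y_0,Y_1)$ has density $\mu_{\theta_0}(y)p_{\theta_0}(y,z)$.

**(ii). (Approximating process)** $X^{y,(j)}_{(m)}(\theta)$, $1\le j\le n$, are independent simulations with density $\tilde p^N_\theta(y,\cdot)$. They are independent of the observations.

**(iii). (Approximated transition density)** For a strictly positive probability density $K$,

$$\hat p^N_\theta(y,z):=\frac1{nh}\sum_{j=1}^nK\Big(\frac{X^{y,(j)}_{(m)}(\theta)-z}{h}\Big),\qquad \bar p^N_\theta(y,z):=\mathbb E\,\hat p^N_\theta(y,z).$$

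Thus $\bar p^N_\theta(y,\cdot)$ is a probability density.

For a function $\psi$ on $\mathbb R^2$, we write $\mathbb E\psi$ and $\|\psi\|_r$ for the mean and the $L^r$ norm of $\psi(Y_0,Y_1)$, and we set

$$S_N\psi:=\sum_{i=1}^N\psi(Y_{i-1},Y_i),\qquad G_N\psi:=\frac{S_N\psi-N\,\mathbb E\psi}{\sqrt N}.$$

The three log-likelihoods are

$$L_N(\theta):=S_N\ln p_\theta,\qquad \bar L_N(\theta):=S_N\ln\bar p^N_\theta,\qquad \hat L_N(\theta):=S_N\ln\hat p^N_\theta.$$

Primes on functions denote derivatives in $\theta$, and $\|\cdot\|_\Theta$ is the supremum norm on $\Theta$. The letter $C$ denotes constants independent of $N$.

## 2.2 Main Theorem

**Assumption 2.2** *In (3)–(5), $q$ stands for each of $p$ and $\bar p^N$.*

**(1). (Mixing)** $\alpha_n=O(n^{-5})$.

**(2). (Prior)** *$\pi$ is continuous and strictly positive on $\Theta$.*

**(3). (Regularity)** *$q\in C^{2,0,0}(\Theta\times\mathbb R^2)$, $\mu$ is continuous on $\Theta\times\mathbb R$, and both are strictly positive.*

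**(4). (Identifiability)** *There is a function $c_q>0$, independent of $N$, such that $\int c_q^2\mu_{\theta_0}dy<\infty$ and*

$$\int|q_\theta(y,z)-q_{\theta_0}(y,z)|dz\ge c_q(y)|\theta-\theta_0|.$$

**(5). (Moments)** *There is a constant $D$ such that $\|\partial_\theta^i\ln q_\theta\|_{12}\le D$ for all $N$, all $\theta$ and $i=0,1,2$.*

**(6). (Parameter tuning)**

**(a).** $\Lambda:=\sup_NN^{-1/2}\|\hat L_N'-\bar L_N'\|_\Theta<\infty$ *a.s.*

**(b).** *There is a function $\gamma(y,z)$ such that $\sqrt N|p_{\theta_0}-\bar p^N_{\theta_0}|\le\gamma$ and*

$$B:=\sup_{N,\theta}\iint|\partial_\theta\ln\bar p^N_\theta(y,z)|\,\gamma(y,z)\mu_{\theta_0}(y)dydz<\infty.$$

**(c).** *There are functions $g^N(y,z)$ with $\sup_N\|g^N\|_4<\infty$ and numbers $a_2(N)\to0$ such that*

$$\sup_\theta|\partial_\theta\ln\bar p^N_\theta-\partial_\theta\ln p_\theta|\le a_2(N)|g^N|.$$

**Remark 2.3** These conditions all follow from Assumption 2.3 of [5]. Item (5) there has two further conditions, on integrals against $\bar p^N_{\theta_0}\mu_{\theta_0}$, which we do not need. We use (6)-(c) only in part (ii) below.

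**Theorem 2.4** *Let Assumption 2.2 hold.*

**(i).** *There are random variables $\Xi_N$ such that almost surely, for all $N$,*

$$\max\Big\{|E_N[f]-\hat E_N[f]|,\ |E_N[f]-f(\theta_0)|,\ |\hat E_N[f]-f(\theta_0)|\Big\}\le\frac{\Xi_N}{\sqrt N},$$

*where $\lim_{x\to\infty}\sup_NP(\Xi_N>x)=0$ and $\Xi_N=O(\sqrt{\ln N})$ a.s.*

**(ii).** *If $a_2(N)=O(N^{-1/2})$, then (1.2) holds as stated, with a single finite random variable $\Xi$.*

**(iii).** *There is a constant $\kappa\in(0,\infty)$, independent of $f$, such that*

$$\limsup_{N\to\infty}\sqrt{\frac N{2\ln\ln N}}\;|E_N[f]-f(\theta_0)|=\kappa|f'(\theta_0)|\quad a.s.$$

The condition in (ii) asks of the scores the order of accuracy that (6)-(b) already asks of the densities. Part (iii) refutes (1.3). The next result refutes (1.2) and (1.4), and shows that $\sqrt{\ln N}$ in (i) cannot be replaced by a sequence of smaller order.

**Proposition 2.5** *Let $0<r_N=o(\sqrt{\ln N})$. There is a model satisfying all of Assumption 2.3 of [5] in which, for $f(\theta)=\theta$,*

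$$\limsup_{N\to\infty}\frac{\sqrt N}{r_N}|\hat E_N[f]-f(\theta_0)|=\limsup_{N\to\infty}\frac{\sqrt N}{r_N}|E_N[f]-\hat E_N[f]|=\infty\quad a.s.$$

# 3 Proof of Theorem 2.4 (i)

We treat $q=p$ and $q=\bar p^N$ together. Suppressing the possible dependence on $N$ in $\ell$ and $M$, set

$$\ell_\theta:=\ln q_\theta,\qquad M(\theta):=\mathbb E(\ell_\theta-\ell_{\theta_0}),\qquad W_N(\theta):=G_N\ell'_\theta.$$

By (3) and (5), the functions $\ell_\theta,\ell_\theta',\ell''_\theta$ are pointwise continuous in $\theta$ and uniformly integrable, hence continuous in $L^1$. By Fubini's theorem, $\theta\mapsto\ell_\theta$ is therefore a $C^2$ map into $L^1$. In particular $M\in C^2(\Theta)$, $|M''|\le D$, and

$$\partial_\theta S_N\ell_\theta=NM'(\theta)+\sqrt N\,W_N(\theta),\qquad W_N'(\theta)=G_N\ell''_\theta.\tag{3.1}$$

**Proposition 3.1** *Under Assumption 2.2 the following hold.*

**(i).** *There are constants $c_1,c_2>0$, independent of $N$, such that with $u=\sqrt N(\theta-\theta_0)$,*

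$$-c_1u^2-B|u|\le NM(\theta)\le-c_2u^2+B|u|\qquad(\theta\in\Theta).$$

*For $q=p$, one can replace $B$ by $0$.*

**(ii).** *We have $\sup_N\mathbb E\|W_N\|_\Theta<\infty$ and $\|W_N\|_\Theta=O(\sqrt{\ln N})$ a.s. Moreover, almost surely, for all large $N$,*

$$|W_N(\theta)-W_N(\tau)|\le C\sqrt{\ln N}\,|\theta-\tau|+1\qquad(\theta,\tau\in\Theta).\tag{3.2}$$

The following deterministic lemma takes the place of the Laplace method. Its point is that the bound is linear in $R$.

**Lemma 3.2** *Let $L$ and $w>0$ be continuous on $\Theta$. Let $\tau\in\Theta$, $R\ge1$ and $c_1,c_2>0$. Suppose that, with $u=\sqrt N(\theta-\tau)$,*

$$-c_1u^2-R|u|\le L(\theta)-L(\tau)\le-c_2u^2+R|u|\qquad(\theta\in\Theta).\tag{3.3}$$

*Then, for a constant $\Gamma$ depending only on $c_1,c_2,\Theta,f$ and $w$,*

$$\left|\frac{\int fe^Lw\,d\theta}{\int e^Lw\,d\theta}-f(\tau)\right|\le\frac{\Gamma R}{\sqrt N}.$$

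*Proof.* We may assume $L(\tau)=0$. Put $d=\min(1,|\Theta|/2)$. The range of $u$ contains an interval of length $d/R$ with endpoint $0$, and on it $L\ge-c_1-1$. Where $|u|>2R/c_2$, we have $L\le-c_2u^2/2$. Hence

$$\frac{\int|u|e^Lw\,d\theta}{\int e^Lw\,d\theta}\le\frac{2R}{c_2}+\frac{\max w}{\min w}\cdot\frac{\int_{\mathbb R}|u|e^{-c_2u^2/2}du}{e^{-c_1-1}d/R}=\frac{2R}{c_2}\Big(1+\frac{e^{c_1+1}\max w}{d\,\min w}\Big).$$

Now use $|f(\theta)-f(\tau)|\le\|f'\|_\Theta|u|/\sqrt N$. ■

*Proof of Theorem 2.4 (i).* Let $R_N:=1+B+\Lambda+\max_q\|W_N\|_\Theta$, where the maximum is over the two choices of $q$. Integrate (3.1) from $\theta_0$ to $\theta$ and apply Proposition 3.1 (i). This shows that $L_N$ and $\bar L_N$ satisfy (3.3) with $\tau=\theta_0$ and $R=R_N-\Lambda$. By (6)-(a) and the mean value theorem, $\hat L_N$ satisfies it with $R=R_N$.

Apply Lemma 3.2 with $w(\theta)=\mu_\theta(Y_0)\pi(\theta)$. Both estimators lie within $\Gamma R_N/\sqrt N$ of $f(\theta_0)$, where $\Gamma$ is a finite random variable that does not depend on $N$. By Proposition 3.1 (ii), $\Xi_N:=2\Gamma R_N$ has the required properties. ■

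# 4 Proof of Proposition 3.1

## 4.1 Proof of Proposition 3.1 (i)

Write

$$M(\theta)=\iint(\ell_\theta-\ell_{\theta_0})\,q_{\theta_0}\mu_{\theta_0}\,dydz+\iint(\ell_\theta-\ell_{\theta_0})(p_{\theta_0}-q_{\theta_0})\mu_{\theta_0}\,dydz.$$

The second integral vanishes for $q=p$. For $q=\bar p^N$, it converges absolutely and is at most $B|\theta-\theta_0|/\sqrt N$, by (6)-(b) and the identity $\ell_\theta-\ell_{\theta_0}=\int_{\theta_0}^\theta\ell'_t\,dt$.

For the first integral, Pinsker's inequality and (4) give

$$\int(\ell_\theta-\ell_{\theta_0})q_{\theta_0}dz\le-\frac12\Big(\int|q_\theta-q_{\theta_0}|dz\Big)^2\le-\frac12c_q(y)^2(\theta-\theta_0)^2.\tag{4.1}$$

The upper bound follows, with $c_2=\frac12\min_q\int c_q^2\mu_{\theta_0}dy$.

Divide the upper bound by $|\theta-\theta_0|$ and let $\theta\to\theta_0$ from each side. This gives $|M'(\theta_0)|\le B/\sqrt N$, and $M'(\theta_0)=0$ if $q=p$. Taylor's formula now gives the lower bound, with $c_1=D/2$. ■

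## 4.2 Proof of Proposition 3.1 (ii)

By (3.1),

$$\|W_N\|_\Theta\le|G_N\ell'_{\theta_0}|+\int_\Theta|G_N\ell''_t|\,dt.$$

The right side has bounded expectation by (5) and Lemma 6.1 (a).

With the constant $A$ of Lemma 6.1, put $x_N=AD\sqrt{\ln N}$ and

$$\epsilon_N:=(|G_N\ell'_{\theta_0}|-x_N)_++\int_\Theta(|G_N\ell''_t|-x_N)_+\,dt.$$

Lemma 6.1 (b) gives $\sum_N\mathbb E\epsilon_N<\infty$, so $\epsilon_N\to0$ a.s. The remaining assertions follow from

$$|W_N(\theta_0)|\le x_N+\epsilon_N,\qquad|W_N(\theta)-W_N(\tau)|\le x_N|\theta-\tau|+\epsilon_N.\qquad■$$

# 5 Parameter Tuning and Sharpness of the Rates

## 5.1 Centring at the maximum likelihood estimator

Parts (ii) and (iii) of Theorem 2.4 come from Lemma 3.2 with a different centre. In Sections 5.1–5.3 we take $q=p$, so $M$ does not depend on $N$. We argue pathwise outside a null set.

Let $\tau_N$ maximize $L_N$. Since $L_N(\tau_N)\ge L_N(\theta_0)$, the upper bound (3.3) obtained in Section 3 gives $|\tau_N-\theta_0|\le R_N/(c_2\sqrt N)\to0$. Hence $L_N'(\tau_N)=0$ for large $N$.

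By Taylor's formula, $M(\theta)-M(\tau)-M'(\tau)(\theta-\tau)=-Q(\theta,\tau)(\theta-\tau)^2$, where

$$Q(\theta,\tau):=-\int_0^1(1-s)M''(\tau+s(\theta-\tau))\,ds$$

is uniformly continuous on $\Theta^2$. Proposition 3.1 (i) gives $c_2\le Q(\cdot,\theta_0)\le c_1$. Integrating $L_N'(t)-L_N'(\tau_N)$ by means of (3.1), we get, with $u=\sqrt N(\theta-\tau_N)$,

$$L_N(\theta)-L_N(\tau_N)=-Q(\theta,\tau_N)u^2+\sqrt N\int_{\tau_N}^\theta\big(W_N(t)-W_N(\tau_N)\big)dt.$$

By (3.2), the last term has modulus at most $C\sqrt{\ln N/N}\,u^2+|u|$. So for large $N$, the function $L_N$ satisfies (3.3) at $\tau_N$, with $R=1$ and constants $2c_1$ and $c_2/2$. Lemma 3.2 yields

$$E_N[f]=f(\tau_N)+O(N^{-1/2})\quad\text{a.s.}\tag{5.1}$$

## 5.2 Proof of Theorem 2.4 (ii)

We first show that $S_N|g^N|=O(N)$ a.s. Let $\psi_N=\min(|g^N|,\sqrt N)$. The fourth moment bound in (6)-(c) gives

$$\mathbb E(|g^N|-\psi_N)=O(N^{-3/2}),\qquad\|\psi_N\|_{12}=O(N^{1/3}).$$

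The first bound is summable, so $N^{-1}S_N(|g^N|-\psi_N)\to0$ a.s. The second bound and Lemma 6.1 (b) give $G_N\psi_N=O(N^{1/3}\sqrt{\ln N})$ a.s. Thus $N^{-1}S_N\psi_N=\mathbb E\psi_N+o(1)=O(1)$, as claimed.

It follows that

$$\|\hat L_N'-L_N'\|_\Theta\le\Lambda\sqrt N+a_2(N)S_N|g^N|=O(\sqrt N).$$

So $\hat L_N$ also satisfies (3.3) at $\tau_N$ for large $N$, with $R$ bounded in $N$. By Lemma 3.2, (5.1) holds for $\hat E_N[f]$ too. Therefore $\Xi:=\sup_N\sqrt N|E_N[f]-\hat E_N[f]|$ is finite a.s. ■

## 5.3 Proof of Theorem 2.4 (iii)

Let $J:=-M''(\theta_0)\ge2c_2$. By (3.1), (3.2) and $\tau_N-\theta_0=O(\sqrt{\ln N/N})$,

$$0=\sqrt NM'(\tau_N)+W_N(\tau_N)=-(J+o(1))\sqrt N(\tau_N-\theta_0)+W_N(\theta_0)+O(1).$$

Together with (5.1), this gives

$$\sqrt N\big(E_N[f]-f(\theta_0)\big)=\big(f'(\theta_0)/J+o(1)\big)W_N(\theta_0)+O(1).\tag{5.2}$$

For a Borel set $F$, the function $\theta\mapsto\mathbb E[1_F(Y_0)\ell_\theta(Y_0,Y_1)]$ is maximal at $\theta_0$ by (4.1), so its derivative vanishes there. By the Markov property, the variables $\xi_i:=\ell'_{\theta_0}(Y_{i-1},Y_i)$ are therefore martingale differences. They are stationary, and ergodic by (1).

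Their variance $\sigma^2$ is positive. Indeed, (4) and $1-e^{-x}\le x$ give

$$\frac{|\theta-\theta_0|}2\int c_p\,\mu_{\theta_0}dy\le\iint(p_{\theta_0}-p_\theta)_+\,\mu_{\theta_0}dydz\le\|\ell_\theta-\ell_{\theta_0}\|_1.$$

Dividing by $|\theta-\theta_0|$ and letting $\theta\to\theta_0$ shows that $\|\ell'_{\theta_0}\|_1>0$.

Stout's theorem [9] states that stationary ergodic martingale differences of variance $\sigma^2\in(0,\infty)$ satisfy

$$\limsup_{N\to\infty}\frac{|\xi_1+\dots+\xi_N|}{\sqrt{2N\ln\ln N}}=\sigma\quad\text{a.s.}\tag{5.3}$$

Since $W_N(\theta_0)=N^{-1/2}\sum_{i\le N}\xi_i$, (5.2) proves the assertion with $\kappa=\sigma/J$. ■

**Remark 5.1** Proposition 3.1 (ii) of [5] implies $\sup_N|W_N(\theta_0)|<\infty$ a.s., contrary to (5.3). It is derived there from weak convergence in $C(\Theta;\mathbb R^\infty)$ and the Skorohod representation. However, convergence in the product topology does not control the supremum over all coordinates, and the representation does not preserve the joint law of the sequence.

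## 5.4 Proof of Proposition 2.5

Enlarging $r_N$, we may assume $r_N\ge\sqrt{\ln\ln N}$ for $N\geq3$. Choose $a=a_N\in(0,1/10]$ with $a_N\to0$ and $a_N\sqrt{\ln N}/r_N\to\infty$. Integers $k=k_N\ge N+1$ are chosen in Step 2, and $n(N)$ in Step 3.

*Step 1: the model.* Let $\varphi_v$ be the $\mathcal N(0,v)$ density and $\varphi=\varphi_1$. Take $\Theta=[-1,1]$, $\theta_0=0$, the uniform prior, and $p_\theta(y,z)=\mu_\theta(z)=\varphi(z-\theta)$. The $Y_i$ are then independent standard normal variables, and we drop $y$ from the notation.

Take $K=\varphi$, $m=N$, $h=1/k$, $v=1-h^2$ and

$$\tilde p^N_\theta(x):=\frac{\varphi_v(x-\theta)}{Z(\theta)}\Big[1+a\theta e^{1/(2v)}\sin\Big(k\theta+\frac{k(x-\theta)}v\Big)\Big],\qquad Z(\theta):=1+a\theta e^{-k^2/2}\sin k\theta.$$

Since $e^{1/(2v)}<2$, we have $\tilde p^N_\theta(x)\ge\varphi_v(x-\theta)/2$.

If $\xi\sim\mathcal N(0,v)$ and $\eta\sim\mathcal N(0,h^2)$ are independent, the law of $\xi$ given $\xi+\eta=t$ is $\mathcal N(vt,vh^2)$. Thus $\mathbb E[e^{ik\xi/v}\mid\xi+\eta=t]=e^{ikt-1/(2v)}$, and so

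$$\bar p^N_\theta(z)=(\tilde p^N_\theta*\varphi_{h^2})(z)=\varphi(z-\theta)\,\frac{1+a\theta\sin kz}{Z(\theta)}.$$

This has integral one, so $\tilde p^N_\theta$ is a probability density.

Conditions (1)–(3) are clear, and (6)-(b) holds because $\bar p_0^N=p_0$. The function $\ln(\bar p^N_\theta/p_\theta)$ and its first two $\theta$-derivatives are bounded by $Ca$, uniformly in $k,\theta,z$. This gives (5), and (6)-(c) with $a_2(N)=a_N$. It also gives the two further conditions of Remark 2.3, again because $\bar p_0^N=p_0$. Finally, (4) holds with $c_q=1/4$, since

$$\int|p_\theta-p_0|dz\ge\Big|\int(p_\theta-p_0)\sin z\,dz\Big|=e^{-1/2}|\sin\theta|\ge\frac{|\theta|}2,\qquad\Big|\frac{\bar p^N_\theta}{p_\theta}-1\Big|\le\frac{2a|\theta|}{1-a}\le\frac{|\theta|}4.$$

*Step 2: choice of $k_N$.* Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$, and set

$$A_N:=\Big\{\sum_{i=1}^N\sin(k_NY_i)>\tfrac12\sqrt{N\ln N}\Big\},\qquad\rho_N:=P\Big(\sum_{i=1}^N\sin(2\pi U_i)>\tfrac12\sqrt{N\ln N}\Big).$$

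By Cramér's theorem [3, Section XVI.7], a standardized sum of $N$ bounded i.i.d. variables exceeds $x$ with probability asymptotic to $\int_x^\infty\varphi$, when $x\to\infty$ and $x=o(N^{1/6})$. Here $x^2=\frac12\ln N$. Hence $\rho_N=N^{-1/4+o(1)}$ and $\sum\rho_N=\infty$.

Conditionally on any event $H$ of positive probability, $(Y_1,\dots,Y_N)$ has a density. By the Riemann–Lebesgue lemma, the conditional law of $(kY_1,\dots,kY_N)$ modulo $2\pi$ tends to the uniform law as $k\to\infty$. We can therefore choose $k_N$ inductively so that $P(A_N\mid H)\ge\rho_N/2$ for each non-null event $H=A_j^c\cap\dots\cap A_{N-1}^c$ with $j<N$. Then for every $j$,

$$P\Big(\bigcap_{N\ge j}A_N^c\Big)\le\prod_{N>j}(1-\rho_N/2)=0.$$

So almost surely $A_N$ occurs infinitely often.

*Step 3: choice of $n(N)$.* Fix $N$, and let $F_\theta$ be the distribution function of $\tilde p^N_\theta$. Simulate by $X^{(j)}(\theta)=F_\theta^{-1}(U_j)$, with the $U_j$ independent of the data.

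With constants $C_N$ depending on $N$, we have $|\partial_\theta\tilde p^N_\theta(x)|\le C_N(1+|x-\theta|)\varphi_v(x-\theta)$. Integrating over $(-\infty,x]$ if $x\le\theta$, and over $[x,\infty)$ otherwise, gives $|\partial_\theta F_\theta(x)|\le C_N\varphi_v(x-\theta)$. Hence $\partial_\theta X^{(j)}=-(\partial_\theta F_\theta/\tilde p^N_\theta)(X^{(j)})$ is uniformly bounded and continuous in $\theta$.

For each $z$, the function $\theta\mapsto\hat p^N_\theta(z)$ is thus an average of $n$ bounded i.i.d. elements of $C^1(\Theta)$. By the strong law of large numbers in this separable Banach space, it converges a.s. in $C^1(\Theta)$ to the positive function $\theta\mapsto\bar p^N_\theta(z)$. Conditioning on the data, we obtain $\|\hat L_N'-\bar L_N'\|_\Theta\to0$ a.s. as $n\to\infty$. Choose $n(N)$ so that this norm exceeds $1$ with probability at most $2^{-N}$. The Borel–Cantelli lemma gives (6)-(a).

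*Step 4: the error.* Uniformly on $\Theta$ we have $\bar L_N''=-N(1+O(a_N))$, which lies in $[-2N,-N/2]$ for large $N$. Also

$$\bar L_N'(0)=\sum_{i=1}^NY_i+a_N\sum_{i=1}^N\sin(k_NY_i)=o(N)\quad\text{a.s.}$$

So for large $N$, the function $\bar L_N'$ has a zero $\bar\tau_N\in\Theta$, and $|\bar\tau_N|\ge|\bar L_N'(0)|/(2N)$. At this point $\hat L_N$ satisfies (3.3) with $c_1=1$, $c_2=1/4$ and $R=1+\Lambda$. Lemma 3.2 gives $\hat E_N[f]=\bar\tau_N+O(N^{-1/2})$.

By (5.3), $\sum_{i\le N}Y_i=O(\sqrt N\,r_N)$. Hence, along the infinitely many $N$ for which $A_N$ occurs,

$$\sqrt N\,|\hat E_N[f]|\ge\tfrac14a_N\sqrt{\ln N}-O(r_N).$$

On the other hand, $\sqrt N\,E_N[f]=O(r_N)$ by Theorem 2.4 (iii). Both assertions now follow from the choice of $a_N$. ■

# 6 Appendix

## 6.1 Two bounds for mixing sums

We use Davydov's covariance inequality [2]: if $\xi$ is $\sigma(Y_i;i\le k)$-measurable and $\eta$ is $\sigma(Y_i;i\ge k+n)$-measurable, then $|\mathrm{Cov}(\xi,\eta)|\le C\alpha_n^{1/2}\|\xi\|_4\|\eta\|_4$ with an absolute constant $C$. The proof of (b) combines two classical devices, Bernstein's blocks and Lindeberg's replacement.

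**Lemma 6.1** *Suppose that $\alpha_n=O(n^{-5})$. There are constants $A,C,C_0$, depending only on $(\alpha_n)$, such that whenever $\|\psi\|_{12}\le1$:*

**(a).** $\mathbb E(G_N\psi)^2\le C_0$ *for* $N\ge1$;

**(b).** $\mathbb E\big(|G_N\psi|-A\sqrt{\ln N}\big)_+\le CN^{-43/42}$ *for* $N\ge2$.

*Proof.* (a) Two terms of $S_N\psi$ at distance $j\ge2$ have covariance at most $C\alpha_{j-1}^{1/2}$ in modulus, and this is summable in $j$.

(b) *Truncation and blocks.* Let $\psi_1=\psi1\{|\psi|\le N^{1/7}\}$. Then

$$\mathbb E|G_N(\psi-\psi_1)|\le2N^{1/2-11/7}\le2N^{-43/42}.$$

Cut $\{1,\dots,N\}$ into consecutive blocks of length $b=\lceil N^{1/3}\rceil$, the last possibly shorter. This writes $G_N\psi_1$ as a sum of centred block terms, each bounded in modulus by $\delta:=4N^{-1/42}$. By (a), their variances add up to at most $C_0$.

Let $V_1,\dots,V_r$ be either the odd-numbered or the even-numbered terms, so that $r\le2N^{2/3}$. Since $\psi$ may be replaced by $-\psi$, it suffices to prove

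$$\mathbb E(V_1+\dots+V_r-x)_+\le CN^{-43/42}\qquad\text{for }x=\tfrac12A\sqrt{\ln N}.\tag{6.1}$$

*Replacement.* Let $V_j^*$ have the law of $V_j$, with the $V_j^*$ independent of one another and of the chain. Put $T_j=\sum_{i<j}V_i+\sum_{i>j}V_i^*$. The identity $(t+v-x)_+=\int1\{t>x-s\}1\{v>s\}ds$ gives

$$\mathbb E(T_j+V_j-x)_+-\mathbb E(T_j+V_j^*-x)_+=\int_{-\delta}^{\delta}\mathrm{Cov}\big(1\{T_j>x-s\},1\{V_j>s\}\big)ds\le2\delta\alpha_b.$$

For the inequality, condition on the starred variables, and note that the observations entering $V_j$ come at least $b$ steps after those entering $V_1,\dots,V_{j-1}$. The left sides telescope in $j$. So replacing every $V_j$ by $V_j^*$ in (6.1) costs at most

$$2r\delta\alpha_b\le CN^{2/3-1/42-5/3}=CN^{-43/42}.$$

*The independent sum.* Let $\lambda=\sqrt{\ln N}$. Since $\lambda\delta$ is bounded in $N$, we have $\mathbb Ee^{\lambda V_j^*}\le1+C_1\lambda^2\mathbb EV_j^2$ for an absolute constant $C_1$. Using $t_+\le e^{\lambda t}/\lambda$, we get

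$$\mathbb E(V_1^*+\dots+V_r^*-x)_+\le\lambda^{-1}e^{C_0C_1\lambda^2-\lambda x}=\lambda^{-1}N^{C_0C_1-A/2}.$$

Taking $A=2C_0C_1+4$ proves (6.1). ■
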